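\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal K}
\newcommand{\Prim}{\operatorname{Prim}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Quasidiagonality with bounded steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quasidiagonal operator $T$ has good finite sections along some
sequence of ranks. We ask when the ranks can be made to increase by at
most $k$ at a time. If $C^*(T)$ is exact, for instance if $T$ is a band
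operator, we show that this is possible precisely when the extension
defined by $T$ splits and a certain ideal has no nonempty compact open
set in its primitive spectrum. For $k=1$ this is the commutator ideal of
$C^*(T)$ modulo the compact operators. Commutators of size $o(1/\log n)$
force $T$ to be a compact perturbation of a block diagonal operator with
blocks of size at most $k$, while commutators of size $O(1/\log n)$ do
not. We apply the results to recurrent invertible weighted shifts and to
random band operators.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Our starting point is N.~P.~Brown's study \cite{brown} of the finite
section method for quasidiagonal operators. Let $T$ be a bounded
operator on a separable Hilbert space $H$, and let
$P_1\leq P_2\leq\cdots$ be finite rank projections which tend strongly
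to the identity and satisfy $\|[P_n,T]\|\to0$. Brown shows that the
pseudospectra, singular values and condition numbers of the matrices
$P_nTP_n$ converge to those of $T$. In \cite[Section 7]{brown} he raises
the issue of controlling the ranks of the $P_n$.

We consider the gaps between consecutive ranks. Ordinarily the finite
section method uses an orthonormal basis and \emph{all} of the
$n\times n$ corners of the matrix of $T$, whereas quasidiagonality
supplies only a subsequence of the corners. Call $T$ \emph{$k$-step
quasidiagonal} if the projections above can be chosen with
$\rank(P_{n+1}-P_n)\leq k$. Thus $k=1$ asks for a single orthonormal
basis in which every corner may be used. Which operators are $k$-step
quasidiagonal? We have not found this question in the literature.

By Halmos's theorem \cite{halmos}, a quasidiagonal operator is block
diagonal plus compact. One might therefore expect the $1$-step
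quasidiagonal operators to be the compact perturbations of normal
operators. This is far from true: we will see that every operator is a
direct summand of a $1$-step quasidiagonal one. For operators which
generate exact C$^*$-algebras, a class containing all band operators and
their norm limits \cite[Section 6]{brown}, we give a complete answer.
Let $\pi$ be the quotient map onto the Calkin algebra, let
$A=C^*(\pi(T))$, and let $J_k\subset A$ be the intersection of the
kernels of the representations of $A$ of dimension at most $k$.

\begin{thm*}
Assume that $C^*(T)$ is exact. Then $T$ is $k$-step quasidiagonal if and
only if
\begin{enumerate}
\item[(a)] the primitive spectrum of $J_k$ has no nonempty compact open
subset, and
\item[(b)] there is a $*$-homomorphism $\rho:A\to B(H)$, not necessarily
unital, with $\pi\circ\rho=\mathrm{id}_A$.
\end{enumerate}
\end{thm*}

Three lines of earlier work are close to this. Plastiras
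\cite{plastiras} (see also \cite{wagner}) showed that the operators
which asymptotically commute with a \emph{fixed} sequence $(P_n)$ form a
larger algebra than the compact perturbations of its commutant. Our
question is which operators can be moved into such an algebra by a
unitary when the steps are bounded. Voiculescu \cite{voiculescu} proved
that quasidiagonality is homotopy invariant. We use his construction,
which by itself gives no bound on the steps. Finally, Dadarlat and
Pennig \cite{DP} found that compact open subsets of the primitive
spectrum obstruct a homotopy property of C$^*$-algebras called
connectivity, and Gabe \cite{gabe} proved that for separable exact
algebras there is no other obstruction. So (a) says that $J_k$ is
connective, and the theorem shows that this property governs the ranks
available to the finite section method.

Section 2 fixes notation and states the results we quote. Section 3
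derives the two obstructions. Section 4 contains the basic construction,
a dyadic averaging which turns a slowly varying string of matrices into
a flag of almost commuting projections, with an error independent of the
length of the string. It leads to an existence theorem which does not
need exactness. The theorem above is proved in Section 5.

In Section 6 we show that $1/\log n$ is the critical rate of decay for
the commutators. Section 7 translates the theorem into a dynamical
criterion for recurrent invertible bilateral weighted shifts, and then
treats random operators. For example, a bilateral shift with
independent, identically distributed weights in $[1,2]$ is almost surely
$1$-step quasidiagonal if the law of the weights has connected support.
Otherwise it is almost surely not $k$-step quasidiagonal for any $k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
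\section{Notation, definitions and known results}

Hilbert spaces are complex and separable, and $H$ is infinite
dimensional. On any Hilbert space, $\K$ denotes the compact operators
and $\pi$ the quotient map by $\K$. Given $T\in B(H)$, we always write
$$t=\pi(T),\qquad A=C^*(t),$$
where generated C$^*$-algebras include the unit. Representations are
unital, but $*$-homomorphisms need not be. Ideals are closed and
two-sided, compact sets need not be Hausdorff, and u.c.p.\ means unital
completely positive. We write $X^{(m)}$ for the direct sum of $m$ copies
of $X$.

A \emph{filtration} is an increasing sequence of finite rank projections
$P_n$ tending strongly to $1$. We put $P_0=0$ and $Q_n=P_n-P_{n-1}$, and
we assume, as we may, that each $Q_n$ is nonzero. If $\|[P_n,T]\|\to0$
then $\|[P_n,X]\|\to0$ for every $X\in C^*(T)+\K$. For a projection $P$
we will often use
\begin{equation}\label{eq:comm}
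\begin{split}
\|[P,X]\|&=\max\{\|PXP^\perp\|,\|P^\perp XP\|\}\\
&=\|X-PXP-P^\perp XP^\perp\|.
\end{split}
\end{equation}

\begin{defn} Let $k\geq1$.
\begin{enumerate}
\item A filtration has \emph{step $k$} if $\rank Q_n\leq k$ for all $n$.
The operator $T$ is \emph{$k$-step quasidiagonal} if $\|[P_n,T]\|\to0$
for some filtration of step $k$.

\item A \emph{$k$-flag} on a finite dimensional space is a chain of
projections $0=p_0\leq\cdots\leq p_m=1$ with $\rank(p_i-p_{i-1})\leq k$.
For a matrix $X$, let $q_k(X)$ be the minimum of $\max_i\|[p_i,X]\|$
over all $k$-flags. By \eqref{eq:comm}, $|q_k(X)-q_k(Y)|\leq\|X-Y\|$.

\item $J_k$ is the intersection of the kernels of the representations of
$A$ of dimension at most $k$. If there are none, $J_k=A$.

\item $T$ \emph{splits} if there is a $*$-homomorphism $\rho:A\to B(H)$
with $\pi\circ\rho=\mathrm{id}_A$. This is automatic if
$C^*(T)\cap\K=0$.

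\item An operator $F$ between Hilbert spaces is \emph{essentially
unitary} if $F^*F-1$ and $FF^*-1$ are compact. Operators $T$ and $T'$
are \emph{weakly equivalent} if $T-FT'F^*$ is compact for some such $F$.
\end{enumerate}
\end{defn}

The \emph{defect} of a u.c.p.\ map $\psi$ on $A$ is
$$\delta(\psi)=\max\{\|\psi(t^*t)-\psi(t)^*\psi(t)\|,\
\|\psi(tt^*)-\psi(t)\psi(t)^*\|\}.$$
If $\rho$ is a representation and $V$ is an isometry, then
\eqref{eq:comm} gives
\begin{equation}\label{eq:defect}
\delta(V^*\rho(\cdot)V)=\|[VV^*,\rho(t)]\|^2.
\end{equation}
If $\psi_n:A\to M_{r(n)}$ are u.c.p.\ and $\delta(\psi_n)\to0$, then $t$
is in the multiplicative domain of the induced map into
$\prod M_{r(n)}/\bigoplus M_{r(n)}$. Hence the $\psi_n$ are
asymptotically multiplicative on all of $A$.

\begin{center}
{\em Results from the literature.}
\end{center}

In the next three theorems $D$ is a separable unital C$^*$-algebra.

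\begin{thm}[Voiculescu; see {\cite[Section II.5]{davidson}}]
\label{thm:V}\
\begin{enumerate}
\item Let $\rho$ be a representation of $D$ with $\rho(D)\cap\K=0$, and
let $\theta:D\to B(H')$ be a u.c.p.\ map vanishing on $\ker\rho$. There
are isometries $V_n$ with $\|V_n^*\rho(x)V_n-\theta(x)\|\to0$ for all
$x\in D$.

\item Let $\rho,\rho'$ be representations with the same kernel whose
ranges contain no nonzero compact operator. There are unitaries $U_n$
such that, for all $x\in D$, the operators $U_n\rho(x)U_n^*-\rho'(x)$
are compact and tend to $0$ in norm.

\item For $T\in B(H)$ and any representation $\sigma$ of $A$, the
operator $T\oplus\sigma(t)$ is unitarily equivalent to a compact
perturbation of $T$.
\end{enumerate}
\end{thm}

\begin{thm}[Kirchberg, Effros--Haagerup; see {\cite[Chapters 3 and
9]{BO}} and \cite{EH}]
\label{thm:E}
Let $D$ be exact and let $I$ be a proper ideal.
\begin{enumerate}
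\item $D/I$ is exact. Every faithful representation $D/I\to B(H)$ is a
point-norm limit of maps $\beta\circ\alpha$, where $\alpha:D/I\to M_r$
and $\beta:M_r\to B(H)$ are u.c.p.

\item Every finite dimensional operator system in $D/I$ has a u.c.p.\
lifting to $D$.

\item If $I$ is nuclear, then all of $D/I$ has a u.c.p.\ lifting to $D$.
\end{enumerate}
\end{thm}

Let $\Ext(D)$ be Kasparov's semigroup of extensions by $\K$. A
$*$-homomorphism $\tau:D\to B(H)/\K$ has \emph{class zero} in $\Ext(D)$
exactly when $\tau\oplus\pi\rho_0=\pi\rho_1$ for some $*$-homomorphisms
$\rho_0:D\to B(H_0)$ and $\rho_1:D\to B(H\oplus H_0)$. We say that $T$
has class zero if the inclusion $A\subset B(H)/\K$ does. In particular
an operator which splits has class zero. The following is the homotopy
invariance of $\Ext(D)^{-1}\cong KK^1(D,\mathbb C)$.

\begin{thm}[Kasparov \cite{kasparov}; see {\cite[Sections 15, 17 and
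18]{blackadar}}]
\label{thm:K}
Let $s_u:D\to B(H)$, $0\leq u\leq1$, be u.c.p.\ maps. Suppose that for
all $x,y\in D$ the path $s_u(x)$ is $*$-strongly continuous and
$s_u(xy)-s_u(x)s_u(y)$ is a norm continuous path of compact operators.
Then $\pi s_0$ and $\pi s_1$ have the same class in $\Ext(D)$.
\end{thm}

\begin{center}
{\em Two elementary lemmas.}
\end{center}

Call a positive element $a\in A$ \emph{two-valued} if
$\|\Phi(a)\|\in\{0,1\}$ for every $*$-homomorphism $\Phi$ from $A$ to a
C$^*$-algebra.

\begin{lem}\label{lem:two}
An ideal $I\subset A$ has compact primitive spectrum if and only if it
is generated by a two-valued element. Hence $\Prim(J_k)$ has a nonempty
compact open subset if and only if $J_k$ contains a nonzero two-valued
element.
\end{lem}

\begin{proof}
We may assume $I\neq0$. Let $h\in I$ be strictly positive. The function
$\mathfrak p\mapsto\|h+\mathfrak p\|$ is positive and lower
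semicontinuous on $\Prim(I)$. If $\Prim(I)$ is compact, this function
has a lower bound $c>0$, and $\min(h/c,1)$ is a two-valued generator of
$I$. Conversely, if $a$ is a two-valued generator then
$\Prim(I)=\{\mathfrak p\in\Prim(A):\|a+\mathfrak p\|\geq1\}$, which is
compact by \cite[3.3.7]{dixmier}.
\end{proof}

\begin{lem}\label{lem:weak}
Weak equivalence preserves $k$-step quasidiagonality.
\end{lem}

\begin{proof}
Let $T-FT'F^*$ be compact, with $F$ essentially unitary, and let $(P_n)$
be a filtration of step $k$ which asymptotically commutes with $T'$. For
large $m$ the restriction of $F$ to the range of $P_m^\perp$ has index
at most $0$. So $F$ is a compact perturbation of a partial isometry $W$
such that $W^*W=P_m^\perp$ and $1-WW^*$ has finite rank. The projections
$R_n=(1-WW^*)+WP_nW^*$, $n>m$, preceded by a $k$-flag on the range of
$1-WW^*$, form a filtration of step $k$. Now
$[R_n,WT'W^*]=W[P_n,T']W^*$, and $T-WT'W^*$ is compact.
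\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two Obstructions}

With a filtration of step $k$ one can pass from $T$ to a direct sum of
small matrices by cutting off one block at a time. Far out in the
filtration each cut is a small perturbation, although the sum of the
cuts need not be small. Both obstructions come from regarding this
process as a homotopy.

\begin{prop}\label{prop:a}
Let $T\in B(H)$ be $k$-step quasidiagonal. Then $\Prim(J_k)$ has no
nonempty compact open subset. In particular $A$ has a representation of
dimension at most $k$.
\end{prop}

\begin{proof}
Let $(P_n)$ be a filtration of step $k$ which asymptotically commutes
with $T$, and let $a\in J_k$ be two-valued. We must show that $a=0$.
Choose $X\in C^*(T)$ with $\pi(X)=a$, and for $m<n$ put
$$f(m,n)=\|(P_n-P_m)X(P_n-P_m)\|.$$
If $m_j<n_j$ and $m_j\to\infty$, the compressions by $P_{n_j}-P_{m_j}$
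are asymptotically multiplicative on $C^*(T)$ and tend to zero on
compact operators. They therefore define a $*$-homomorphism from $A$ to
an algebra $\prod M_{r(j)}/\bigoplus M_{r(j)}$, and so
$\limsup_j f(m_j,n_j)\in\{0,1\}$. If $n_j=m_j+1$, the matrices have size
at most $k$. A subsequence of the compressions then converges pointwise
to a representation of $A$ of dimension at most $k$, and this
representation annihilates $a$. Hence $f(n,n+1)\to0$.

Consequently we can fix $m$ so large that, for all $n\geq m$,
$$f(m,n+1)\notin[\tfrac13,\tfrac23],\qquad f(n,n+1)<\tfrac13,\qquad
\|[P_n,X]\|<\tfrac13.$$
For $n>m$, \eqref{eq:comm} gives
$$f(m,n+1)\leq\max\{f(m,n),f(n,n+1)\}+\|[P_n,X]\|.$$
So $f(m,n)<\frac13$ implies $f(m,n+1)<\frac23$, and hence
$f(m,n+1)<\frac13$. By induction $f(m,n)<\frac13$ for all $n>m$. Thus
$\|a\|\leq\|P_m^\perp XP_m^\perp\|\leq\frac13$, which forces $a=0$.

The last assertion follows because $1$ is two-valued.
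\end{proof}

\begin{prop}\label{prop:zero}
Let $T\in B(H)$ be $k$-step quasidiagonal, and suppose there is a
u.c.p.\ map $s:A\to B(H)$ with $\pi\circ s=\mathrm{id}_A$. Then $T$ has
class zero.
\end{prop}

\begin{proof}
Let $(P_n)$ be a filtration of step $k$ which asymptotically commutes
with $T$. Define u.c.p.\ maps on $B(H)$ by
\begin{equation}\label{eq:pinch}
\Delta_n(X)=\sum_{j\leq n}Q_jXQ_j+P_n^\perp XP_n^\perp,\qquad
\Delta_\infty(X)=\sum_jQ_jXQ_j,
\end{equation}
and interpolate linearly between consecutive integers to define
$\Delta_u$ for all $u\in[0,\infty]$. Then $\Delta_0$ is the identity,
$\Delta_u(X)-X$ has finite rank for $u<\infty$, and
\begin{equation}\label{eq:pinchstep}
\|\Delta_n(X)-\Delta_{n-1}(X)\|\leq\|[P_n,X]\|.
\end{equation}
The bounded path $\Delta_u(X)$ is norm continuous on $[0,\infty)$. It is
$*$-strongly continuous at $\infty$, since for $u\geq n$ the operator
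$\Delta_u(X)-\Delta_\infty(X)$ is annihilated by $P_n$ on both sides.

Fix $x,y\in A$ and put $X=s(x)$, $Y=s(y)$, $Z=s(xy)$. These operators
belong to $C^*(T)+\K$, and $Z-XY$ is compact. The path
$C_u=\Delta_u(Z)-\Delta_u(X)\Delta_u(Y)$ is compact valued and norm
continuous for $u<\infty$. To study it at $\infty$, set
$$c(R)=RZR-RXRYR=R(Z-XY)R+RXR^\perp YR$$
for a projection $R$. Both $\|c(Q_n)\|$ and $\|c(P_n^\perp)\|$ tend to
zero. Hence
$$C_n=\sum_{j\leq n}c(Q_j)+c(P_n^\perp)\longrightarrow
\sum_jc(Q_j)=C_\infty$$
in norm, and \eqref{eq:pinchstep} shows that $C_u\to C_\infty$ along
real $u$ as well. By Theorem \ref{thm:K}, it remains to show that
$\pi\Delta_\infty s$ lifts to a $*$-homomorphism.

The maps $\psi_j=Q_js(\cdot)Q_j$ are asymptotically multiplicative. After
choosing a basis of each $Q_jH$, they lie in the disjoint union over
$r\leq k$ of the spaces of u.c.p.\ maps $A\to M_r$. This union is
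compact and metrizable for pointwise convergence, and every cluster
point of $(\psi_j)$ is a representation. So for large $j$ there are
representations $\sigma_j$ on $Q_jH$ with
$\|\psi_j(x)-\sigma_j(x)\|\to0$ for all $x$. Taking $\sigma_j=0$ for the
remaining $j$, we obtain the lifting $\bigoplus_j\sigma_j$.
\end{proof}

The passage from class zero to an actual splitting is a standard use of
Voiculescu's theorem. Some care is needed with the unit, so we give the
argument.

\begin{lem}\label{lem:split}
Let $T$ have class zero, and let $\rho$ be a faithful representation of
$A$ with $\rho(A)\cap\K=0$. Then $T$ is weakly equivalent to $\rho(t)$.
If $A$ has a finite dimensional representation, then $T$ splits.
\end{lem}

\begin{proof}
Take $\rho_0,\rho_1$ as in the definition of class zero. The projections
$1\oplus\rho_0(1)$ and $\rho_1(1)$ differ by a compact operator, so the
first one maps the range of the second essentially unitarily to its own
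range. Regard each $\rho_i$ as a unital map on the range of $\rho_i(1)$.
Then $T\oplus\rho_0(t)$ is weakly equivalent to $\rho_1(t)$. Since
$\pi\rho_1$ is injective, parts (3) and (2) of Theorem \ref{thm:V} give
an essentially unitary $F$ with $T-F\rho(t)F^*$ compact.

Now let $\sigma$ be a representation of dimension $r<\infty$. Applying
Theorem \ref{thm:V}(2) to $\rho\oplus\sigma^{(m)}$ and $\rho$, we get an
isometry $V$ of index $-mr$ with $V\rho(t)V^*-\rho(t)$ compact. For
large $m$ the index of $FV$ is negative, so $FV$ is a compact
perturbation of an isometry $W$. The map $x\mapsto\pi(W\rho(x)W^*)$ is a
unital $*$-homomorphism which fixes $t$. Hence it is the identity of
$A$, and $T$ splits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence Results}

All of our flags come from the next lemma. It is a matrix analogue of
the classical fact that the logarithm is unbounded but has bounded mean
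oscillation. What matters is that the estimate depends on neither $L$
nor $r$.

\begin{lem}\label{lem:dyadic}
Let $X_0,\ldots,X_L\in M_r$ satisfy $\|X_l-X_{l-1}\|\leq\varepsilon$ for
$1\leq l\leq L$, and put
$$Y=X_L\oplus\bigoplus_{l=0}^{L-1}X_l^{(2^{L-l-1})}.$$
Then $q_k(Y)\leq q_k(X_0)+7\varepsilon$.
\end{lem}

\begin{proof}
Divide $\{1,\ldots,2^L\}$ into consecutive intervals of length $2^l$,
and let $E_l$ be the projection of $\mathbb C^{2^L}$ onto the vectors
which are constant on these intervals. Then
$1=E_0\geq E_1\geq\cdots\geq E_L$ and $\rank E_l=2^{L-l}$. With
$E_{L+1}=0$, we may therefore identify $Y$ with
$$\sum_{l=0}^L(E_l-E_{l+1})\otimes X_l=1\otimes X_0+Z,\qquad
Z=\sum_{l=1}^LE_l\otimes(X_l-X_{l-1}).$$
The $(a,b)$ entry of $E_l$ is $0$ or $2^{-l}$, and it is $0$ unless
$2^l\geq|a-b|+1$. Summing a geometric series, we see that the
$r\times r$ blocks of $Z$ satisfy
$$\|Z_{ab}\|\leq\frac{2\varepsilon}{|a-b|+1}.$$

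Let $(p_j)$ be a $k$-flag which attains $q_k(X_0)$, and let $e_{aa}$ be
the diagonal matrix units on $\mathbb C^{2^L}$. In lexicographic order
the projections
$$R_{ij}=\sum_{a<i}e_{aa}\otimes1+e_{ii}\otimes p_j$$
form a $k$-flag, and $\|[R_{ij},1\otimes X_0]\|\leq q_k(X_0)$. The corner
$R_{ij}^\perp ZR_{ij}$ is obtained from the block matrix
$(Z_{i+\mu,\,i-\nu})_{\mu,\nu\geq0}$ by multiplying on both sides by
projections. The blocks of this matrix have norm at most
$2\varepsilon/(\mu+\nu+1)$. By Hilbert's inequality the scalar matrix
$(1/(\mu+\nu+1))_{\mu,\nu\geq0}$ has norm less than $7/2$, so
$\|R_{ij}^\perp ZR_{ij}\|\leq7\varepsilon$. The same argument applies to
$Z^*$, and \eqref{eq:comm} finishes the proof.
\end{proof}

\begin{defn}
An \emph{$\varepsilon$-chain} is a finite sequence of representations
$\rho_0,\ldots,\rho_L$ of $A$ on $H$ with
$\|\rho_l(t)-\rho_{l-1}(t)\|\leq\varepsilon$ for $1\leq l\leq L$. We say
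that $T$ has \emph{property $(C_k)$} if for every $\varepsilon>0$ there
is an $\varepsilon$-chain in which $\rho_0$ is a direct sum of
representations of dimension at most $k$ and $\rho_L$ is faithful.
\end{defn}

\begin{thm}\label{thm:exist}
If $T\in B(H)$ splits and has property $(C_k)$, then $T$ is $k$-step
quasidiagonal.
\end{thm}

\begin{proof}
Fix $\varepsilon>0$ and a finite set $\mathcal F\subset A$. We first
construct a u.c.p.\ map $\Psi$ from $A$ to a matrix algebra such that
\begin{equation}\label{eq:Psi}
\delta(\Psi)\leq36\varepsilon^2,\quad q_k(\Psi(t))\leq7\varepsilon,\quad
\|\Psi(x)\|\geq\|x\|-\varepsilon\quad(x\in\mathcal F).
\end{equation}
To do so we apply the cut-off construction of \cite{voiculescu} to all
initial segments of a chain at once.

Take an $\varepsilon$-chain $\rho_0,\ldots,\rho_L$ as in property
$(C_k)$, and let $p_n$ be the projection onto the first $n$ summands of
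$\rho_0$. Choose $e$ among the $p_n$ so that
$\|e\rho_L(x)e\|\geq\|x\|-\varepsilon$ for $x\in\mathcal F$. The convex
hull of any tail of $(p_n)$ contains a quasicentral approximate unit for
$\K$ \cite{arveson}. We can therefore choose convex combinations
$f_L,f_{L-1},\ldots,f_1$ of the $p_n$, in this order, such that
$$f_Le=e,\qquad f_lf_{l+1}=f_{l+1}\quad(1\leq l<L),$$
and such that $f_l$ and $(f_l-f_l^2)^{1/2}$ commute to within
$\varepsilon$ with each of $\rho_0(t),\ldots,\rho_L(t)$. Finally choose
$f_0$ among the $p_n$ with $f_0f_1=f_1$, and put $f_{L+1}=0$.

The operators $g_l=(f_l-f_{l+1})^{1/2}$, $0\leq l\leq L$, commute with
each other and with $\rho_0(A)$. They satisfy
$$\sum_lg_l^2=f_0,\qquad g_{l-1}g_l=(f_l-f_l^2)^{1/2},\qquad
g_lg_m=0\quad(|l-m|\geq2).$$
Thus $V\xi=(g_0\xi,\ldots,g_L\xi)$ defines an isometry from the finite
dimensional space $f_0H$ into $H^{L+1}$. For $0\leq j\leq L$ put
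$$\sigma_j=\bigoplus_{l=0}^L\rho_{\min(l,j)},\qquad
\psi_j=V^*\sigma_j(\cdot)V.$$
The commutator $[\sigma_j(t),VV^*]$ is tridiagonal, with $(l,m)$ entry
$$\rho_{\min(l,j)}(t)\,g_lg_m-g_lg_m\,\rho_{\min(m,j)}(t).$$
The $(0,0)$ entry vanishes, and by our choices every other entry has
norm at most $2\varepsilon$. So the commutator has norm at most
$6\varepsilon$, and $\delta(\psi_j)\leq36\varepsilon^2$ by
\eqref{eq:defect}.

The map $\psi_0$ is the restriction of $\rho_0$ to $f_0H$, so
$q_k(\psi_0(t))=0$. Also
$\|\psi_j(t)-\psi_{j-1}(t)\|\leq\|\sigma_j(t)-\sigma_{j-1}(t)\|
\leq\varepsilon$. Since $g_Le=e$ and $g_le=0$ for $l<L$, we have
$e\psi_L(x)e=e\rho_L(x)e$. By Lemma \ref{lem:dyadic}, the map
$$\Psi=\psi_L\oplus\bigoplus_{j=0}^{L-1}\psi_j^{(2^{L-j-1})}$$
satisfies \eqref{eq:Psi}.

Now choose such maps $\Psi_n$ for $\varepsilon=1/n$ and for an
increasing sequence of finite sets with dense union. Let
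$s=\bigoplus_n\Psi_n$ and $T'=s(t)$. Concatenating flags shows that $T'$
is $k$-step quasidiagonal. By \eqref{eq:Psi}, $\pi s$ is an isomorphism
of $A$ onto $C^*(\pi(T'))$, and $s$ provides a u.c.p.\ lifting. So $T'$
has class zero by Proposition \ref{prop:zero}. The operator $T$ has
class zero because it splits. Lemma \ref{lem:split} shows that $T$ and
$T'$ are weakly equivalent to the same operator $\rho(t)$, and Lemma
\ref{lem:weak} completes the proof.
\end{proof}

It is noted in \cite[Remark 3.8]{brown} that the operator $\tilde X$
below is quasidiagonal by Voiculescu's theorem. In fact it has a basis
in which every corner can be used.

\begin{cor}\label{cor:cone}
Let $X$ be any bounded operator on a nonzero separable Hilbert space,
and let $\lambda_1,\lambda_2,\ldots$ enumerate $\mathbb Q\cap(0,1]$.
Then $\tilde X=\bigoplus_i\lambda_iX$ is $1$-step quasidiagonal.
\end{cor}

\begin{proof}
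For a noncommutative polynomial $p$, both the norm and the essential
norm of $p(\tilde X,\tilde X^*)$ equal
$\max_{0\leq\lambda\leq1}\|p(\lambda X,\lambda X^*)\|$. Hence
$C^*(\tilde X)\cap\K=0$, and for each $u\in[0,1]$ there is a
representation sending $\pi(\tilde X)$ to $u\tilde X$. It is faithful
for $u=1$ and is a direct sum of characters for $u=0$. Subdividing
$[0,1]$ gives property $(C_1)$.
\end{proof}

Since $X$ is a direct summand of $\tilde X$, a $1$-step quasidiagonal
operator need not be essentially normal and need not generate an exact
C$^*$-algebra.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Characterization when $C^*(T)$ is Exact}

To obtain property $(C_k)$ from the condition on $\Prim(J_k)$, we move
through the ideals of $A$ from $J_k$ down to $0$. The idea of connecting
these two ideals in the ideal lattice comes from \cite[Lemma 3]{gabe}.
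As we need only finite chains, we can do without the ideal-related
$\mathcal O_2$-embedding theorem used there.

For each proper ideal $I\subset A$, let $\rho_I$ be a representation of
$A$ on $H$ with kernel $I$ and infinite multiplicity. Put
$$d(I,I')=\inf\{\|U\rho_I(t)U^*-\rho_{I'}(t)\|:U\text{ unitary}\}.$$
This is a pseudometric, and by Theorem \ref{thm:V}(2) it does not depend
on the choice of the $\rho_I$. Let
$\mathcal E=\operatorname{span}\{1,t,t^*,t^*t,tt^*\}$. The first lemma
is a dilation and absorption argument of the kind found in
\cite{HR,GPSS}.

\begin{lem}\label{lem:absorb}
Let $I_n\subset I_n'$ be proper ideals of $A$. Suppose there are u.c.p.\
maps $\theta_n:A\to B(H)$ which vanish on $I_n'$ and satisfy
$\|\theta_n(x)-\rho_{I_n}(x)\|\to0$ for $x\in\mathcal E$. Then
$d(I_n,I_n')\to0$.
\end{lem}

\begin{proof}
Put $X_n=\rho_{I_n}(t)$ and $X_n'=\rho_{I_n'}(t)$. For two sequences of
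operators, write $\approx$ if the distance between their unitary orbits
tends to zero. Theorem \ref{thm:V}(1) gives isometries $V_n$ with
$\|V_n^*\rho_{I_n'}(x)V_n-\rho_{I_n}(x)\|\to0$ for $x\in\mathcal E$. By
\eqref{eq:defect}, $\|[V_nV_n^*,X_n']\|\to0$. Hence
$X_n'\approx X_n\oplus Z_n$, where $Z_n$ is the compression of $X_n'$ to
$\ker V_n^*$. The representations $\rho_{I_n}\oplus\rho_{I_n'}$ and
$\rho_{I_n}\oplus\rho_{I_n}$ both have kernel $I_n$, so Theorem
\ref{thm:V}(2) yields
$$X_n\approx X_n\oplus X_n'\approx X_n\oplus X_n\oplus Z_n
\approx X_n\oplus Z_n\approx X_n'.$$
This is the assertion.
\end{proof}

\begin{lem}\label{lem:monotone}
Assume that $A$ is exact. Let $I_n$ and $I$ be proper ideals such that
either the $I_n$ increase and $I=\overline{\bigcup I_n}$, or the $I_n$
decrease and $I=\bigcap I_n$. Then $d(I_n,I)\to0$.
\end{lem}

\begin{proof}
Suppose the $I_n$ increase. By Theorem \ref{thm:E}(2), the image of
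$\mathcal E$ in $A/I$ has a u.c.p.\ lifting $s$ to $A$. Extend
$\rho_{I_n}\circ s$ to $A/I$ by Arveson's extension theorem, and compose
with the quotient map. This gives a u.c.p.\ map $\theta_n$ on $A$ which
vanishes on $I$. For $x\in\mathcal E$ the element $y=s(x+I)-x$ lies in
$I$, so
$$\|\theta_n(x)-\rho_{I_n}(x)\|=\|y+I_n\|\to0.$$
Now apply Lemma \ref{lem:absorb} to the inclusions $I_n\subset I$.

Suppose the $I_n$ decrease, and let $\eta>0$. By Theorem \ref{thm:E}(1)
there are u.c.p.\ maps $\alpha:A\to M_r$ and $\beta:M_r\to B(H)$ such
that $\alpha$ vanishes on $I$ and
$\|(\beta\alpha-\rho_I)|_{\mathcal E}\|<\eta$. The representation
$\sigma=\bigoplus_n\rho_{I_n}$ has kernel $I$ and infinite multiplicity.
So Theorem \ref{thm:V}(1) gives an isometry $V$ on $\mathbb C^r$ for
which $\alpha'=V^*\sigma(\cdot)V$ satisfies
$\|(\alpha'-\alpha)|_{\mathcal E}\|<\eta$. After a small perturbation we
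may assume that the range of $V$ lies in the first $N$ summands, for
some $N$. Then $\beta\alpha'$ vanishes on $I_n$ for all $n\geq N$, and
$\|(\beta\alpha'-\rho_I)|_{\mathcal E}\|<2\eta$. Since $\eta$ was
arbitrary, Lemma \ref{lem:absorb} applies to the inclusions
$I\subset I_n$.
\end{proof}

\begin{prop}\label{prop:chain}
If $A$ is exact and $\Prim(J_k)$ has no nonempty compact open subset,
then $T$ has property $(C_k)$.
\end{prop}

\begin{proof}
Since $\Prim(A)$ is compact, $J_k$ is a proper ideal. By separability we
may take $\rho_{J_k}$ to be a direct sum of representations of dimension
at most $k$. Fix $\varepsilon>0$. Let $\mathcal C$ be the set of ideals
$I\subset J_k$ which can be joined to $J_k$ by a finite sequence of
ideals contained in $J_k$, with consecutive terms at $d$-distance less
than $\varepsilon$. It suffices to show that $0\in\mathcal C$, for then
suitable unitary conjugates of the corresponding representations form
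the required $\varepsilon$-chain.

Let $(I_\lambda)$ be a totally ordered family in $\mathcal C$, with
intersection $I$. We have $\|x+I\|=\sup_\lambda\|x+I_\lambda\|$ for all
$x\in A$. As $A$ is separable, it follows that $I$ is the intersection
of a decreasing sequence from the family. Thus $I\in\mathcal C$ by Lemma
\ref{lem:monotone}. By Zorn's lemma $\mathcal C$ has a minimal element,
which we again call $I$.

Suppose $I\neq0$. Then $\Prim(I)$ is a nonempty open subset of
$\Prim(J_k)$, so it is not compact. Being second countable, it is the
union of an increasing sequence of proper open subsets. These correspond
to an increasing sequence of ideals $I_n\subsetneq I$ whose union is
dense in $I$. Lemma \ref{lem:monotone} shows that $I_n\in\mathcal C$ for
large $n$, contrary to minimality.
\end{proof}

We can now prove the theorem stated in the introduction.

\begin{thm}\label{thm:main}
Let $T\in B(H)$ be such that $C^*(T)$ is exact, and let $k\geq1$. The
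following are equivalent:
\begin{enumerate}
\item $T$ is $k$-step quasidiagonal.
\item $T$ splits and $\Prim(J_k)$ has no nonempty compact open subset.
\item $T$ splits and has property $(C_k)$.
\end{enumerate}
\end{thm}

\begin{proof}
The ideal $C^*(T)\cap\K$ is nuclear. By Theorem \ref{thm:E}, $A$ is
exact and has a u.c.p.\ lifting to $C^*(T)$. So (1) implies (2) by
Propositions \ref{prop:a} and \ref{prop:zero} and Lemma \ref{lem:split}.
Proposition \ref{prop:chain} shows that (2) implies (3), and Theorem
\ref{thm:exist} shows that (3) implies (1).
\end{proof}

\begin{rem}
When these conditions hold with $k=1$, Theorems 3.3--3.5 of \cite{brown}
apply to the full sequence of corners $T_n$ of $T$ in a suitable
orthonormal basis. In particular the pseudospectra and singular values
of $T_n$ converge to those of $T$. If $T$ is invertible, then so is
$T_n$ for every large $n$, and the solutions of the truncated equations
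converge to the solution of $Tx=y$.
\end{rem}

\begin{rem}
Proposition \ref{prop:a} and Theorem \ref{thm:exist} hold for all
operators, but we do not claim a characterization without exactness.
Also, although the flags in Lemma \ref{lem:dyadic} are explicit, the
basis in Theorem \ref{thm:main} is obtained through Theorems \ref{thm:V}
and \ref{thm:K}. The proof does not give an algorithm for finding it.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Commutators and Rates of Convergence}

The error estimates of \cite[Section 4]{brown} are expressed in terms of
$\|[P_n,T]\|$. For an unrestricted filtration these numbers can be made
to decay as fast as one likes by passing to a subsequence. With bounded
steps, decay faster than $1/\log n$ is possible only in the obvious
examples.

\begin{thm}\label{thm:rate}\
\begin{enumerate}
\item Let $T\in B(H)$ and let $(P_n)$ be a filtration with
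$\|[P_n,T]\|=o(1/\log n)$. Then $T-\sum_nQ_nTQ_n$ is compact. In
particular, if $(P_n)$ has step $k$, then $T$ is a compact perturbation
of a block diagonal operator with blocks of size at most $k$.

\item For every matrix $X\in M_r$, the operator $\tilde X$ of Corollary
\ref{cor:cone} has a filtration of step $1$ with
$\|[P_n,\tilde X]\|=O(1/\log n)$. If $X$ is irreducible, then $\tilde X$
is not a compact perturbation of any block diagonal operator with blocks
of size less than $r$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $n_i=2^{2^i}$ and $\varepsilon_i=\sup_{n\geq n_i}\|[P_n,T]\|$,
so that $2^i\varepsilon_i\to0$. Apply \eqref{eq:pinch} and
\eqref{eq:pinchstep} to the filtration $(P_{n_i})$. Since
$\sum\varepsilon_i<\infty$, we find that $T$ is a compact perturbation
of $\sum_iT_i$, where $T_i$ is the compression of $T$ by
$P_{n_{i+1}}-P_{n_i}$.

This last projection is a sum of at most $2^{2^{i+1}}$ consecutive
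$Q_n$. Divide them into two consecutive groups, as evenly as possible,
and delete the two off-diagonal corners of $T_i$. Then do the same in
each of the resulting diagonal blocks, and so on. The operator deleted
in one round is a direct sum of operators of norm at most
$\varepsilon_i$, by \eqref{eq:comm}. After $2^{i+1}$ rounds only the
blocks $Q_nTQ_n$ remain. Hence $T_i$ is within $2^{i+1}\varepsilon_i$ of
the sum of these blocks, and this bound tends to zero.

(2) Let $Y_L$ be the matrix of Lemma \ref{lem:dyadic} for the string
$X_l=(l/L)X$. It is a direct sum of $2^L$ matrices $\mu X$, in which
each $\mu\in\{0,1/L,\ldots,1\}$ occurs, and $q_1(Y_L)\leq7\|X\|/L$. For
$L=1,2,\ldots$ in turn, replace each of these $2^L$ coefficients $\mu$
by a previously unused $\lambda_i$ with $|\lambda_i-\mu|\leq1/L$. At
each stage begin by placing the first unused $\lambda_i$, so that every
$\lambda_i$ is eventually used. We obtain matrices $Y_L'$ such that
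$\bigoplus_LY_L'$ is unitarily equivalent to $\tilde X$ and
$q_1(Y_L')\leq8\|X\|/L$. Concatenate the corresponding flags. If the
$n$th basis vector lies in the $L$th summand then $n\leq r2^{L+1}$,
which gives the stated rate.

If $\tilde X$ were a compact perturbation of a block diagonal operator
with blocks of size less than $r$, then $C^*(\pi(\tilde X))$ would
satisfy the standard polynomial identity of degree $2r-2$. For
irreducible $X$ this algebra has $M_r$ as a quotient, and $M_r$ does not
satisfy that identity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weighted Shifts and Random Band Operators}

We finish with the bilateral band operators considered in
\cite[Section 8]{brown}. Let $U\delta_i=\delta_{i+1}$ be the shift on
$H=l^2(\mathbb Z)$, and let $(S\omega)(i)=\omega(i+1)$ denote
translation of sequences. Sequence spaces carry the product topology.
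For a bounded sequence $\omega=(f_{-p},\ldots,f_p):\mathbb Z\to
\mathbb C^{2p+1}$, put $T_\omega=\sum_lf_lU^l$. We will use the
following standard property of limit operators.

\begin{lem}\label{lem:limit}
Let $T=T_\omega$, and suppose that $S^{n_j}\omega\to\omega'$ with
$|n_j|\to\infty$. Then $A$ has a representation sending $t$ to
$T_{\omega'}$. If $\omega'=\omega$, then $C^*(T)\cap\K=0$.
\end{lem}

\begin{proof}
We have $U^{-n_j}TU^{n_j}\to T_{\omega'}$ $*$-strongly. So the strong
limit of $U^{-n_j}XU^{n_j}$ exists for all $X\in C^*(T)$ and defines a
representation of $C^*(T)$. It annihilates compact operators because
$U^{n_j}\to0$ weakly. If $\omega'=\omega$, it is the identity
representation.
\end{proof}

Let $T\delta_i=\alpha(i)\delta_{i+1}$ be a weighted shift whose weights
lie in a compact subset of $(0,\infty)$. Assume that $\alpha$ is
\emph{recurrent}, meaning that $S^{n_j}\alpha\to\alpha$ for some
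$|n_j|\to\infty$. Such weights are block balanced, so $T$ is
quasidiagonal by Smucker's theorem \cite{smucker}. Let $\Omega$ be the
closure of the orbit $\{S^n\alpha:n\in\mathbb Z\}$, and let $\Per_k$ be
the set of points of $\Omega$ with period at most $k$. A closed
invariant set $Y\subset\Omega$, possibly empty, is \emph{isolated} if
there is an open set $O\supset Y$ such that every orbit contained in $O$
is contained in $Y$.

\begin{thm}\label{thm:shift}
A bilateral shift with recurrent weights in a compact subset of
$(0,\infty)$ is $k$-step quasidiagonal if and only if $\Omega$ is the
only isolated closed invariant set containing $\Per_k$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:limit}, $A\cong C^*(T)$ and $T$ splits. By polar
decomposition, $C^*(T)$ is generated by $U$ and the diagonal operators
$\delta_i\mapsto f(S^i\alpha)\delta_i$, $f\in C(\Omega)$. This
representation of $C(\Omega)$ is faithful, and the unitaries
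$\delta_i\mapsto z^i\delta_i$, $|z|=1$, implement the dual action
$\gamma_z$. Hence $A\cong C(\Omega)\rtimes\mathbb Z$, which is exact.

A representation of $A$ of dimension at most $k$ restricts on
$C(\Omega)$ to evaluation at an invariant set of at most $k$ points.
Conversely, an orbit with $m$ points carries a representation of
dimension $m$. So a function in $C(\Omega)$ belongs to $J_k$ exactly
when it vanishes on $\Per_k$. By Theorem \ref{thm:main} and Lemma
\ref{lem:two}, we must show that $J_k$ contains a nonzero two-valued
element if and only if some isolated set $Y\neq\Omega$ contains
$\Per_k$.

Given such a $Y$ and its neighborhood $O$, note that $O\neq\Omega$.
Choose a continuous $f:\Omega\to[0,1]$ which is $0$ on $Y$ and $1$ off
$O$. Then $0\neq f\in J_k$. For any nonzero $*$-homomorphism $\Phi$ on
$A$ we have $\|\Phi(f)\|=\max_Zf$ for some closed invariant set $Z$.
Either $Z\subset Y$ or $Z\not\subset O$, so $f$ is two-valued.

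Conversely, let $a\in J_k$ be nonzero and two-valued, and let $I$ be the
ideal it generates. The function $z\mapsto\|\gamma_z(a)+I\|$ is
continuous, takes values in $\{0,1\}$ and vanishes at $z=1$. It
therefore vanishes identically, and $I$ is invariant under the dual
action. It follows that $I$ is generated by
$I\cap C(\Omega)=C_0(\Omega\setminus Y)$, where $Y\neq\Omega$ is closed
and invariant. Since $I\subset J_k$, we have $Y\supset\Per_k$.

For open sets $W$ with $\overline W\cap Y=\emptyset$, the ideals
generated by $C_0(W)$ form an upward directed family whose union is
dense in $I$. Since $\Prim(I)$ is compact, one of them equals $I$. Every
orbit outside $Y$ meets this $W$. Otherwise the representation on
$l^2(\mathbb Z)$ associated with the orbit would annihilate $C_0(W)$ but
not $C_0(\Omega\setminus Y)$. Thus $O=\Omega\setminus\overline W$ shows
that $Y$ is isolated.
\end{proof}

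\begin{cor}
Let $T$ be as in Theorem \ref{thm:shift}.
\begin{enumerate}
\item If $\Omega$ has no periodic points, as happens when $\alpha$ is
almost periodic but not periodic, then $T$ is not $k$-step quasidiagonal
for any $k$.
\item If $\alpha$ takes finitely many values, then $T$ is $k$-step
quasidiagonal if and only if $\alpha$ has period at most $k$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), take $Y=O=\emptyset$. For (2), the finite set $\Per_k$ is
isolated: take for $O$ the set of sequences which agree with some point
of $\Per_k$ on $\{0,\ldots,k!\}$. So the criterion holds exactly when
$\Omega=\Per_k$.
\end{proof}

Connected sets of coefficients behave quite differently. The only
property of random sequences needed below is pseudo-ergodicity, in the
sense of Davies \cite{davies}.

\begin{thm}\label{thm:random}
Let the vectors $\omega(i)\in\mathbb C^{2p+1}$, $i\in\mathbb Z$, be
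independent with a common law of compact support $\Sigma$.
\begin{enumerate}
\item If $\Sigma$ is connected, then almost surely the band operator
$T_\omega$ is $1$-step quasidiagonal.
\item If $T_\omega$ is a weighted shift whose weights have a law with
disconnected compact support $\Sigma\subset(0,\infty)$, then almost
surely $T_\omega$ is quasidiagonal but is not $k$-step quasidiagonal for
any $k$.
\end{enumerate}
\end{thm}

\begin{proof}
By the Borel--Cantelli lemma, almost surely $\omega\in\Sigma^{\mathbb Z}$
and every $\omega'\in\Sigma^{\mathbb Z}$ is a limit of translates
$S^{n_j}\omega$ with $n_j\to\infty$. Fix such an $\omega$ and put
$T=T_\omega$. By Lemma \ref{lem:limit}, $T$ splits, and
$t\mapsto T_{\omega'}$ defines a representation of $A$ for every
$\omega'\in\Sigma^{\mathbb Z}$. This representation is faithful for
$\omega'=\omega$.

(1) Fix $c\in\Sigma$ and $\varepsilon>0$. Since $\Sigma$ is compact and
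connected, there is an $L$ such that every point of $\Sigma$ can be
reached from $c$ by $L$ steps in $\Sigma$ of length less than
$\varepsilon/(2p+1)$. Doing this at each site gives
$\omega_0,\ldots,\omega_L\in\Sigma^{\mathbb Z}$ with $\omega_0$
constant, $\omega_L=\omega$ and
$\|T_{\omega_l}-T_{\omega_{l-1}}\|\leq\varepsilon$. The operator
$T_{\omega_0}$ is normal. So it is within $\varepsilon$ of a normal
operator whose spectrum is a finite subset of $\sigma(T_{\omega_0})$,
and such an operator is the image of $t$ under a direct sum of
characters of $A$. Thus $T$ has property $(C_1)$, and Theorem
\ref{thm:exist} applies.

(2) Here the weights are recurrent and $\Omega=\Sigma^{\mathbb Z}$.
Write $\Sigma$ as a disjoint union of nonempty closed sets $\Sigma_0$
and $\Sigma_1$. Let $O$ be the complement of the closed and open set
$$\{\beta\in\Omega:\beta(0)\in\Sigma_1,\
\beta(1),\ldots,\beta(k)\in\Sigma_0\}.$$
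Then $Y=\bigcap_{n\in\mathbb Z}S^nO$ is an isolated closed invariant set
different from $\Omega$. It contains $\Per_k$, because each entry of a
sequence in $\Per_k$ recurs within $k$ places. Now apply Theorem
\ref{thm:shift}.
\end{proof}

\begin{rem}
Take independent weights distributed uniformly on $[1,2]$. The resulting
shift is almost surely not essentially normal, yet it has an orthonormal
basis whose coordinate projections satisfy $\|[P_n,T]\|\to0$. By Theorem
\ref{thm:rate}, no such basis achieves $\|[P_n,T]\|=o(1/\log n)$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{arveson} W.~Arveson, \emph{Notes on extensions of
C$^*$-algebras}, Duke Math.\ J.\ \textbf{44} (1977), 329--355.

\bibitem{blackadar} B.~Blackadar, \emph{K-theory for operator algebras},
second edition, Cambridge University Press, 1998.

\bibitem{brown} N.~P.~Brown, \emph{Quasidiagonality and the finite
section method}, arXiv:math/0312316.

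\bibitem{BO} N.~P.~Brown and N.~Ozawa, \emph{C$^*$-algebras and
finite-dimensional approximations}, Graduate Studies in Mathematics 88,
Amer.\ Math.\ Soc., 2008.

\bibitem{DP} M.~Dadarlat and U.~Pennig, \emph{Connective
C$^*$-algebras}, J.\ Funct.\ Anal.\ \textbf{272} (2017), 4919--4943.

\bibitem{davidson} K.~R.~Davidson, \emph{C$^*$-algebras by example},
Fields Institute Monographs 6, Amer.\ Math.\ Soc., 1996.

\bibitem{davies} E.~B.~Davies, \emph{Spectral theory of pseudo-ergodic
operators}, Comm.\ Math.\ Phys.\ \textbf{216} (2001), 687--704.

\bibitem{dixmier} J.~Dixmier, \emph{C$^*$-algebras}, North-Holland,
1977.

\bibitem{EH} E.~G.~Effros and U.~Haagerup, \emph{Lifting problems and
local reflexivity for C$^*$-algebras}, Duke Math.\ J.\ \textbf{52}
(1985), 103--128.

\bibitem{gabe} J.~Gabe, \emph{Traceless AF embeddings and unsuspended
$E$-theory}, Geom.\ Funct.\ Anal.\ \textbf{30} (2020), 323--333;
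arXiv:1804.08095.

\bibitem{GPSS} M.~Gerhold, S.~K.~Pandey, O.~M.~Shalit and B.~Solel,
\emph{Dilations of unitary tuples}, J.\ London Math.\ Soc.\ (2)
\textbf{104} (2021), 2053--2081.

\bibitem{HR} U.~Haagerup and M.~R{\o}rdam, \emph{Perturbations of the
rotation C$^*$-algebras and of the Heisenberg commutation relation},
Duke Math.\ J.\ \textbf{77} (1995), 627--656.

\bibitem{halmos} P.~R.~Halmos, \emph{Ten problems in Hilbert space},
Bull.\ Amer.\ Math.\ Soc.\ \textbf{76} (1970), 887--933.

\bibitem{kasparov} G.~G.~Kasparov, \emph{The operator $K$-functor and
extensions of C$^*$-algebras}, Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.\
\textbf{44} (1980), 571--636.

\bibitem{plastiras} J.~K.~Plastiras, \emph{Compact perturbations of
certain von Neumann algebras}, Trans.\ Amer.\ Math.\ Soc.\ \textbf{234}
(1977), 561--577.

\bibitem{smucker} R.~Smucker, \emph{Quasidiagonal weighted shifts},
Pacific J.\ Math.\ \textbf{98} (1982), 173--182.

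\bibitem{voiculescu} D.~Voiculescu, \emph{A note on quasi-diagonal
C$^*$-algebras and homotopy}, Duke Math.\ J.\ \textbf{62} (1991),
267--271.

\bibitem{wagner} B.~H.~Wagner, \emph{Quasidiagonal operator algebras},
Illinois J.\ Math.\ \textbf{35} (1991), no.~3.

\end{thebibliography}

\end{document}
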